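# HOW MUCH FASTER THAN THE CHEBYSHEV SEMI-ITERATIVE METHOD CAN SUCCESSIVE OVERRELAXATION BE?

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** The object of this paper is to find how large the ratio of the asymptotic rate of convergence of successive overrelaxation to that of the Chebyshev semi-iterative method can be, the latter being taken with respect to the Jacobi method. Both are applied to a system

$$Au=d, \tag{1}$$

where $A$ is a real, symmetric, positive definite matrix of order $N$ which is not diagonal.

Varga [12, Theorem 1], who credits the result to Young, shows that for the best relaxation factor this ratio is exactly 2 when $A$ has property (A) and is consistently ordered. We ask what replaces the number 2 when these hypotheses are removed. One might expect it to remain an upper bound. It does when the Jacobi matrix is nonnegative, by the work of Kahan [4] and Varga [13], [14, §4.4]. In particular, no ordering of such a matrix with property (A) is better than a consistent one.

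For general positive definite matrices, the later work known to us is mainly concerned with how slow relaxation can be. Oswald [5] and Sun and Ye [11] give worst-case estimates and examples, and Oswald and Zhou [6] improve the guarantees by reordering. The favorable cases studied in [2] are comparisons with randomized relaxation. The standard limitation valid for every matrix is Kahan's: the spectral radius is at least $|\omega-1|$, where $\omega$ is the relaxation factor. By itself this places no restriction on the ratio.

We shall show that the ratio never exceeds $N$, and that for even $N$ no smaller bound is possible. More precisely, let $\kappa>1$ be the condition number of $A$ after scaling to unit diagonal. For even $N$, the least spectral radius of the overrelaxation operator, over all relaxation factors and all such matrices with given $N$ and $\kappa$, is exactly

$$\frac{(\sqrt\kappa-1)^2}{(\sqrt\kappa-1)^2+2N\sqrt\kappa}. \tag{2}$$

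Young's optimum [15] is the case $N=2$ of this formula. For odd $N$, (2) is still a lower bound, and the supremum of the ratio lies between $N-1$ and $N$. The extremal matrices are given explicitly. When $\kappa$ is large and high accuracy is required, they also show a gain proportional to $N$ in the actual number of iterations.

The last section returns to property (A), allowing every ordering. The supremum of the ratio then lies between $\frac12\sqrt N$ and $\sqrt{2N}$. Thus an inconsistent ordering can be faster than all consistent orderings of the same matrix by a factor of order $\sqrt N$, and by no more. More generally, for matrices whose graph can be colored with $p$ colors, $2\le p\le N$, the supremum lies between $\frac14\sqrt{pN}$ and $\sqrt{pN}$.

**2. Description of methods.** Scaling $A$ symmetrically by a positive diagonal matrix changes both iteration matrices by a similarity. Unless otherwise stated, we therefore write

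$$A=I-B,\qquad B=C+C^T,$$

where $B$ is the Jacobi matrix and $C$ is strictly lower triangular. Let

$$a=\alpha_1\le\alpha_2\le\dots\le\alpha_N=b$$

be the eigenvalues of $A$. Their sum is $N$, so $a<1<b$. We put

$$\kappa=b/a,\qquad \theta=\sqrt\kappa+1/\sqrt\kappa-2>0 .$$

As in [12], the Chebyshev method is formed for the smallest interval containing the eigenvalues of $B$, namely $[1-b,1-a]$. Its polynomial of degree $n$ has maximum modulus $1/\cosh(nR_{\rm Ch})$ on this interval, attained at both ends, where

$$R_{\rm Ch}=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1}=\frac12\log\Big(1+\frac4\theta\Big),\qquad \sinh R_{\rm Ch}=\frac{2\sqrt{ab}}{b-a}. \tag{3}$$

Thus $R_{\rm Ch}$ is its asymptotic rate of convergence.

For $0<\omega<2$, the successive overrelaxation operator is

$$L_\omega=(I-\omega C)^{-1}\{(1-\omega)I+\omega C^T\}=I-\omega(I-\omega C)^{-1}A. \tag{4}$$

We denote its spectral radius by $\rho$ and its rate of convergence by $R[L_\omega]=-\log\rho$. We also write

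$$r=\omega-1,\qquad \gamma=\frac{2-\omega}{\omega}=\frac{1-r}{1+r}.$$

Two classical facts will be used. First, $\|L_\omega\|<1$ in the energy norm $\|x\|=(x^TAx)^{1/2}$; see, for instance, [6, Theorem 1]. Second, as Kahan [4] observed, (4) gives

$$\det L_\omega=(-r)^N,\qquad\text{and hence}\qquad \rho\ge|r|. \tag{5}$$

We call $A$ *$p$-colorable* if its indices can be divided into at most $p$ classes so that $a_{ij}=0$ whenever $i\ne j$ lie in the same class. Property (A) is the case $p=2$, and $p=N$ is no restriction. Nothing is assumed about the ordering.

**3. Basis of the comparison.** We start from the Cayley transform of $L_\omega$, which is familiar from proofs of convergence [10, §8.3]. By (4),

$$2(I-L_\omega)^{-1}-I=A^{-1}(\gamma I+C^T-C). \tag{6}$$

The product of a symmetric and a skew-symmetric matrix has trace zero. If $\lambda_1,\dots,\lambda_N$ are the eigenvalues of $L_\omega$, it follows that

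$$\gamma\operatorname{tr}A^{-1}=\sum_{i=1}^N\frac{1+\lambda_i}{1-\lambda_i}\le N\,\frac{1+\rho}{1-\rho}.$$

By (5), also $1/\gamma\le(1+\rho)/(1-\rho)$. Multiplying the two inequalities eliminates $\omega$:

$$\operatorname{tr}A^{-1}\le N\Big(\frac{1+\rho}{1-\rho}\Big)^2. \tag{7}$$

Equality holds if and only if $\lambda_i=\rho=r$ for all $i$.

Let $\pi$ be the permutation which interchanges $1$ and $N$ and fixes the other indices. Schwarz's inequality gives the following known estimate (compare [9]):

$$N\operatorname{tr}A^{-1}=\sum_i\alpha_i\sum_i\frac1{\alpha_{\pi(i)}}\ge\Big(\sum_i\sqrt{\alpha_i/\alpha_{\pi(i)}}\Big)^2=(N+\theta)^2.$$

Here equality holds if and only if $\alpha_i\alpha_{\pi(i)}$ is independent of $i$. Together with (7), this yields $(1+\rho)/(1-\rho)\ge1+\theta/N$. Since $1+2N/\theta\le(1+4/\theta)^{N/2}$, we have established

**Theorem 1.** *For every nondiagonal symmetric positive definite matrix of order $N$, and every $0<\omega<2$,*

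$$\rho\ge\frac{\theta}{\theta+2N}, \tag{8}$$

*and consequently $R[L_\omega]\le NR_{\rm Ch}$. Equality holds in (8) if and only if $\omega>1$, all eigenvalues of $L_\omega$ equal $\omega-1$, and $\alpha_i=\sqrt{ab}$ for $1<i<N$.*

The right side of (8) is the quantity (2). By (5), equality requires $N$ to be even.

Suppose now that $A$ is $p$-colorable, with $p\ge2$. We recall the argument for Hoffman's inequality [3]. Split a unit vector $x$ into its parts $x^{(1)},\dots,x^{(p)}$ on the color classes. For any positive semidefinite $X$,

$$x^TXx\le p\sum_j (x^{(j)})^TXx^{(j)}.$$

Taking $X=A-aI$ and then $X=bI-A$, and maximizing over $x$, we find that $1-a$ and $b-1$ are both at least $(b-a)/p$. Therefore

$$\operatorname{tr}A^{-1}-N=\sum_i\frac{(1-\alpha_i)^2}{\alpha_i}\ge\frac{b-a}{p}\Big(\frac{1-a}{a}+\frac{b-1}{b}\Big)=\frac{(b-a)^2}{pab}=\frac{4}{p\sinh^2R_{\rm Ch}}.$$

By (7), the left side is at most $N/\sinh^2(\frac12R[L_\omega])$. Since $c\sinh x\le\sinh cx$ for $c\ge1$ and $x\ge0$, we obtain

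**Theorem 2.** *If the matrix of Theorem 1 is $p$-colorable, then for every ordering and every $0<\omega<2$,*

$$\sinh\big(\tfrac12R[L_\omega]\big)\le\tfrac12\sqrt{pN}\,\sinh R_{\rm Ch},\qquad\text{and hence}\qquad R[L_\omega]\le\sqrt{pN}\,R_{\rm Ch}.$$

**4. The extremal matrices.** Equality in (8) prescribes the entire spectra of both $A$ and $L_\omega$. We show that the two prescriptions are compatible for every even $N$ and every $\kappa>1$.

Given these numbers, define $\theta$ as before, and let $\tau>0$ satisfy $\tau(\tau+2N)=\theta$. Put $y_i=\tau+2i-1$, and define a matrix, not yet scaled to unit diagonal, by

$$a_{ij}=y_iy_j-(-1)^{i+j}\quad(i\ne j),\qquad a_{ii}=\Big(1+\frac N\theta\Big)(y_i^2-1). \tag{9}$$

**Theorem 3.** *Let $N$ be even and $\kappa>1$. The matrix (9) is positive definite, and has condition number $\kappa$ when scaled to unit diagonal. If*

$$\omega-1=r=\frac{\theta}{\theta+2N},$$

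*then every eigenvalue of $L_\omega$ equals $r$. Hence (2) is the least possible spectral radius for the given $N$ and $\kappa$.*

**Proof.** The diagonal entries are positive, so $L_\omega$ is defined and has determinant $r^N$. Suppose that $\lambda\notin\{0,1,r\}$ is an eigenvalue, with eigenvector $x$. Since $1+N/\theta=\omega/(2r)$, the eigenvalue equations are

$$\frac{\lambda+r}{2r}(y_i^2-1)x_i+\lambda\sum_{j<i}a_{ij}x_j+\sum_{j>i}a_{ij}x_j=0\qquad(1\le i\le N). \tag{10}$$

For $0\le i\le N$, put

$$f_i=\lambda\sum_{j\le i}y_jx_j+\sum_{j>i}y_jx_j,\qquad g_i=\lambda\sum_{j\le i}(-1)^{i+j}x_j+\sum_{j>i}(-1)^{i+j}x_j.$$

Then

$$f_i-f_{i-1}=(\lambda-1)y_ix_i,\qquad g_i+g_{i-1}=(\lambda-1)x_i, \tag{11}$$

and, because $N$ is even,

$$(f_N,g_N)=\lambda(f_0,g_0). \tag{12}$$

From (9) and (10),

$$y_if_i-g_i=\Big(\lambda-\frac{\lambda+r}{2r}\Big)(y_i^2-1)x_i,\qquad y_if_{i-1}+g_{i-1}=\Big(1-\frac{\lambda+r}{2r}\Big)(y_i^2-1)x_i.$$

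Eliminating $x_i$ here and in (11), we arrive at the recursion

$$\begin{aligned}y_if_i-g_i&=\beta\,(y_if_{i-1}+g_{i-1}),\\ f_i-y_ig_i&=f_{i-1}+y_ig_{i-1},\end{aligned}\qquad\text{where }\ \beta=\frac{\lambda+r-2r\lambda}{\lambda-r}. \tag{13}$$

As $y_i>1$, these equations determine $(f_i,g_i)$ from $(f_{i-1},g_{i-1})$. In particular $(f_0,g_0)\ne0$, for otherwise (11) would give $x=0$.

The recursion can be solved in closed form. We have $1+\beta=2\lambda(1-r)/(\lambda-r)\neq0$, so we may put

$$c=\frac{1-\beta}{1+\beta}=\frac{r}{1-r}\cdot\frac{\lambda-1}{\lambda}=\frac{\theta}{2N}\Big(1-\frac1\lambda\Big). \tag{14}$$

Let $z_i=\tau+2i$, so that $z_i=y_i+1$, $z_{i-1}=y_i-1$ and $z_0z_N=\theta$. Two solutions of (13) are

$$\beta^i\Big(1+\frac c{z_i},\,-\frac c{z_i}\Big)\qquad\text{and}\qquad(-1)^i\Big(\frac c{z_i},\,1-\frac c{z_i}\Big),$$

with $\beta^0=1$. Indeed, on substituting either of them, one equation of (13) becomes an identity and the other follows from $\beta(1+c)=1-c$. These solutions are the columns of

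$$\Phi_i=\Big(I+\frac c{z_i}J\Big)\begin{pmatrix}\beta^i&0\\0&(-1)^i\end{pmatrix},\qquad J=\begin{pmatrix}1&1\\-1&-1\end{pmatrix},\qquad J^2=0.$$

By (12), $\lambda$ must be an eigenvalue of $\Pi=\Phi_N\Phi_0^{-1}$. Now $\det\Pi=\beta^N$, and

$$\Phi_0^{-1}\Big(I+\frac c{z_N}J\Big)=I+c\Big(\frac1{z_N}-\frac1{z_0}\Big)J=I-\frac{2Nc}{\theta}J.$$

Hence, by (14),

$$\operatorname{tr}\Pi=\beta^N+1-\frac{2Nc}{\theta}(\beta^N-1)=2+\frac{\beta^N-1}{\lambda}.$$

It follows that

$$\det(\lambda I-\Pi)=\lambda^2-2\lambda-(\beta^N-1)+\beta^N=(\lambda-1)^2\ne0,$$

a contradiction. All eigenvalues of $L_\omega$ therefore lie in $\{0,1,r\}$. Their product is $r^N$, and $0<r<1$, so they all equal $r$.

It remains to find the spectrum of $A$. Since $(1-\gamma)a_{ii}=y_i^2-1$, the matrix (9) differs from $\gamma$ times its diagonal by a matrix of rank at most two. After scaling to unit diagonal, $N-2$ of its eigenvalues are thus equal to $\gamma$. By (4),

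$$\det A=\omega^{-N}\det(I-L_\omega)=\gamma^N,$$

so the other two are $\gamma w$ and $\gamma/w$ for some real $w$. Taking the trace gives

$$N-2+w+1/w=N/\gamma=N+\theta,$$

whence $w=\kappa^{\pm1/2}$. Thus $A$ is positive definite, with $a=\gamma/\sqrt\kappa$ and $b=\gamma\sqrt\kappa$. ∎

The recursion (13) is a form of the Szegő recursion. The numbers $y_i$ were suggested by its known coefficients for Lebesgue measure on the circle with one added point mass [8, §1.6].

As an example, $N=4$ and $\tau=2$ give $\theta=20$ and, up to a constant factor,

$$A=\begin{pmatrix}12&20&25&35\\20&36&45&55\\25&45&72&80\\35&55&80&120\end{pmatrix}.$$

For $\omega=12/7$, the characteristic polynomial of $L_\omega$ is $(\lambda-5/7)^4$. A consistently ordered matrix with the same $\kappa$ has optimal spectral radius $5/6$. The ratio $R[L_\omega]/R_{\rm Ch}$ is here about $3.69$.

For the matrices (9) in general,

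$$\frac{R[L_\omega]}{R_{\rm Ch}}=\frac{2\log(1+2N/\theta)}{\log(1+4/\theta)}\longrightarrow N\qquad(\kappa\to\infty). \tag{15}$$

Adjoining an uncoupled unknown to any system adds the eigenvalue $1$ to $A$ and the eigenvalue $-r$ to $L_\omega$. It therefore changes neither $\kappa$ nor, by (5), $\rho$. This gives the

**Corollary.** *The supremum of $R[L_\omega]/R_{\rm Ch}$, over $0<\omega<2$ and all nondiagonal symmetric positive definite matrices of order $N$, is $N$ if $N$ is even. It lies between $N-1$ and $N$ if $N$ is odd.*

**5. Extension to a finite number of iterations.** An operator with an $N$-fold eigenvalue may be slow to attain its asymptotic rate. We therefore estimate the powers of the operator $L_\omega$ of Theorem 3 in the energy norm. Estimates of this kind for general contractions are studied in [7]; a simple one suffices here.

Put $X=(L_\omega-rI)(I-rL_\omega)^{-1}$. Then $X^N=0$, and $\|X\|\le1$ because

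$$\|(I-rL_\omega)x\|^2-\|(L_\omega-rI)x\|^2=(1-r^2)\big(\|x\|^2-\|L_\omega x\|^2\big)\ge0.$$

We have $L_\omega=\varphi(X)$, where $\varphi(z)=(z+r)/(1+rz)$. On the circle $|z|=\frac12$,

$$|\varphi(z)|\le\frac{1+2r}{2+r}\le e^{-(1-r)/3}.$$

By Cauchy's estimate, the coefficient of $z^j$ in $\varphi^n$ has modulus at most $2^je^{-n(1-r)/3}$. Summing over $j<N$ proves

**Theorem 4.** *For the matrix and relaxation factor of Theorem 3,*

$$\|L_\omega^n\|\le2^N\exp\Big(-\frac{2Nn}{3(\theta+2N)}\Big)\qquad(n=0,1,2,\dots).$$

In particular, suppose that $\theta\ge2N$ and $0<\delta\le2^{-N}$. Overrelaxation then reduces every initial error by the factor $\delta$ as soon as

$$n\ge\frac{6\theta}{N}\log\frac1\delta .$$

The error operator of the Chebyshev method has norm $1/\cosh(nR_{\rm Ch})\ge e^{-2n/\theta}$, so that method needs at least $\frac12\theta\log(1/\delta)$ iterations for the same guarantee.

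Some restriction on $\delta$ is necessary. The left side of (6) is $I+2\sum_{n\ge1}L_\omega^n$. Its Rayleigh quotient in the energy inner product, at an eigenvector of $A$ belonging to $a$, is $\gamma/a=\sqrt\kappa$. If $\|L_\omega^m\|\le\frac12$, then $\sum_{n\ge0}\|L_\omega^n\|\le2m$, and so $m\ge\frac14\sqrt\kappa$. The gain thus appears only after an initial phase of order $\sqrt\kappa$ iterations.

We remark that, as in [12], the semi-iterative method is given only the interval containing the spectrum. The scaled matrices (9) have at most three distinct eigenvalues, and no advantage is claimed over methods which exploit that fact.

**6. Extension to inconsistent orderings with property (A).** For $2\le p\le N$, let $\Gamma(N,p)$ be the supremum of $R[L_\omega]/R_{\rm Ch}$ over $0<\omega<2$ and all nondiagonal $p$-colorable symmetric positive definite matrices of order $N$, in any ordering. We show that Theorem 2 gives its correct order of magnitude.

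**Theorem 5.** *For $2\le p\le N$,*

$$\tfrac14\sqrt{pN}\le\Gamma(N,p)\le\sqrt{pN},\qquad\text{and moreover}\qquad \Gamma(N,2)>\tfrac12\sqrt N.$$

*In particular, for every $N\ge16$ there is a symmetric positive definite matrix of order $N$ with property (A) for which overrelaxation, with a suitable inconsistent ordering and a suitable $\omega$, has an asymptotic rate more than $\frac14\sqrt N$ times the best rate obtainable with any consistent ordering.*

The proof compares overrelaxation, for $\omega$ near 2, with a uniformly damped vibrating system. An inconsistent ordering introduces gyroscopic forces into this system. The following lemma shows that such forces can make the rate of decay much larger than the lowest natural frequency. It starts from a nonuniformly damped system all of whose exponents coincide; compare the optimally damped systems of [1].

**Lemma.** *Let $k\ge1$ and $0<\eta<1$. There are real matrices $K$ and $G$ of order $2k$, with $K$ symmetric positive definite and $G$ skew-symmetric, such that $\lambda_{\min}(K)\le4/(k+1)$ and every zero of*

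$$\Delta(s)=\det\{(s^2+4s)I+sG+K\}$$

*satisfies $\operatorname{Re}s<-1+\eta$.*

**Proof.** Let $V$ be the matrix of order $k$ with $1$ on the diagonal, $-1$ on the first subdiagonal, and zeros elsewhere. The eigenvalues of $H=\frac14(V+V^T)$ are $\sin^2(j\pi/(2k+2))$, $1\le j\le k$, and so lie in $(0,1)$. Put

$$K_0=H^{-1/2}V^TVH^{-1/2},\qquad E=(H^{-1}-I)^{1/2}.$$

For $x=(1,2,\dots,k)^T$, all entries of $Vx$ are $1$. Thus $x^TV^TVx=k$ and $x^THx=k(k+1)/4$, which shows that $\lambda_{\min}(K_0)\le4/(k+1)$. Also, since $s^2I+4sH+V^TV=(sI+V^T)(sI+V)$,

$$\det(s^2H^{-1}+4sI+K_0)=(s+1)^{2k}/\det H. \tag{16}$$

For a large parameter $t$, take

$$K=\begin{pmatrix}K_0&0\\0&t^2I\end{pmatrix},\qquad G=t\begin{pmatrix}0&E\\-E&0\end{pmatrix}.$$

Then $\Delta$ is the monic polynomial of degree $4k$ given by

$$\Delta(s)=\det\big\{(s^2+4s+t^2)\big[(s^2+4s)I+K_0\big]+s^2t^2E^2\big\}.$$

As $t\to\infty$, the coefficients of $t^{-2k}\Delta(s)$ tend to those of (16), so $2k$ zeros tend to $-1$. Similarly,

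$$t^{-4k}\Delta(t\sigma)\longrightarrow\sigma^{2k}\det(\sigma^2I+H^{-1}).$$

For large $t$, the remaining $2k$ zeros therefore satisfy $|s|^2>t^2=\lambda_{\max}(K)$.

Let $s$ be one of these, and let $v$ be a corresponding null vector with $v^*v=1$. Then

$$s+4+v^*Gv+\frac{v^*Kv}{s}=0.$$

Since $v^*Gv$ is purely imaginary,

$$\operatorname{Re}s=-\frac{4}{1+v^*Kv/|s|^2}\le-2.$$

Any sufficiently large $t$ thus has the required properties. ∎

**Proof of Theorem 5.** The upper bound is Theorem 2. For the lower bounds, fix $k,\eta,K,G$ as in the Lemma. For small $\varepsilon>0$, put

$$F=e^{\varepsilon G/2}\big(I-\tfrac12\varepsilon^2K\big),\qquad A=\begin{pmatrix}I&-F^T\\-F&I\end{pmatrix},\qquad \omega=2-4\varepsilon .$$

The matrix $A$ has order $4k$ and property (A). Since $e^{\varepsilon G/2}$ is orthogonal, the singular values of $F$ are the eigenvalues of $I-\frac12\varepsilon^2K$. Hence $A$ is positive definite, and

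$$a=\tfrac12\varepsilon^2\lambda_{\min}(K)\le\frac{2\varepsilon^2}{k+1},\qquad b=2-a. \tag{17}$$

Call the two groups of unknowns $u_1,\dots,u_{2k}$ and $v_1,\dots,v_{2k}$, and relax them in the order

$$u_1,\ v_1,\ u_2,\ v_2,\ \dots,\ u_{2k},\ v_{2k}.$$

Write $F=F_1+F_2$, where $F_2$ is the strictly upper triangular part. Since $u_j$ precedes $v_i$ exactly when $j\le i$,

$$\det(\lambda I-L_\omega)=\det\begin{pmatrix}(\lambda+r)I&-\omega(F_1+\lambda F_2)^T\\-\omega(\lambda F_1+F_2)&(\lambda+r)I\end{pmatrix}=\det P(\lambda),$$

where

$$P(\lambda)=(\lambda+r)^2I-\omega^2(F_1+\lambda F_2)^T(\lambda F_1+F_2).$$

Put $W=F_1^TF_2$. Using $(\lambda+r)^2-\omega^2\lambda=(\lambda-1)(\lambda-r^2)$, we find

$$P(\lambda)=(\lambda-1)(\lambda-r^2)I+\omega^2\lambda(I-F^TF)+\omega^2(\lambda-1)(W-\lambda W^T). \tag{18}$$

Now $F=I+\frac12\varepsilon G+O(\varepsilon^2)$, so $W$ agrees with the strictly upper triangular part of $\frac12\varepsilon G$ up to $O(\varepsilon^2)$. Thus $W=O(\varepsilon)$, and

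$$W-W^T=\tfrac12\varepsilon G+O(\varepsilon^2),\qquad I-F^TF=\varepsilon^2K+O(\varepsilon^4),\qquad r^2=1-8\varepsilon+O(\varepsilon^2).$$

Substitution in (18) shows that, as $\varepsilon\to0$,

$$\frac{P(1+2\varepsilon s)}{4\varepsilon^2}\longrightarrow(s^2+4s)I+sG+K,$$

coefficient by coefficient, both sides being quadratic in $s$. The $4k$ eigenvalues of $L_\omega$ are therefore $1+2\varepsilon s_j+o(\varepsilon)$, where the $s_j$ are the zeros of $\Delta$. For all sufficiently small $\varepsilon$, the Lemma gives

$$R[L_\omega]\ge2(1-\eta)\varepsilon. \tag{19}$$

On the other hand, by (3) and (17),

$$R_{\rm Ch}=(2+o(1))\sqrt{a/b}\le\frac{(2+o(1))\,\varepsilon}{\sqrt{k+1}}.$$

Letting first $\varepsilon$ and then $\eta$ tend to zero, and adjoining uncoupled unknowns as needed, we obtain

$$\Gamma(N,2)\ge\sqrt{k+1}\qquad(N\ge4k).$$

With $k=\lfloor N/4\rfloor$, this gives $\Gamma(N,2)>\frac12\sqrt N$ for $N\ge4$. For $N<4$, the same inequality follows from $\Gamma(N,2)\ge2$. Every consistent ordering has optimal rate $2R_{\rm Ch}$ [12, Theorem 1], so the last assertion of the theorem follows.

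For general $p$, let $q$ be the largest even integer not exceeding $p$, so that $q\ge2p/3$. Every matrix of order $q$ is $p$-colorable, and (15) gives

$$\Gamma(N,p)^2\ge q^2. \tag{20}$$

Suppose that $k=\lfloor(N-q)/4\rfloor\ge1$. Form the direct sum of the matrix just constructed and the scaled matrix (9) of order $q$, with its parameter $\theta$ chosen so that $r=1-4\varepsilon$. The sum is $p$-colorable. The overrelaxation operator of the new block has spectral radius $r$, so by (5) the estimate (19) still holds.

The new block has trace $q$, and all its eigenvalues but one are at most $\gamma$, which tends to zero. For the sum we thus have $b\ge q-o(1)$, while still $a\le2\varepsilon^2/(k+1)$. The preceding argument now gives

$$\Gamma(N,p)^2\ge\tfrac12q(k+1)\ge\tfrac18q(N-q). \tag{21}$$

If $k=0$, then (21) follows from (20). Adding (20) to eight times (21), we conclude that

$$9\,\Gamma(N,p)^2\ge qN\ge\tfrac23pN,$$

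and so $\Gamma(N,p)\ge\frac14\sqrt{pN}$. ∎

The examples with property (A) have Jacobi spectral radius close to 1, and their Jacobi matrices have entries of both signs, as the results of Kahan and Varga require. We have not determined the exact value of $\Gamma(N,p)$, except when $p=N$ is even.

**REFERENCES**

1. P. Freitas and P. Lancaster, *On the optimal value of the spectral abscissa for a system of linear oscillators*, SIAM J. Matrix Anal. Appl. 21 (1999), 195–208.
2. M. Gürbüzbalaban, A. Ozdaglar, N. D. Vanli and S. J. Wright, *Randomness and permutations in coordinate descent methods*, arXiv:1803.08200.
3. A. J. Hoffman, *On eigenvalues and colorings of graphs*, in Graph Theory and its Applications, Academic Press, 1970, 79–91.
4. W. Kahan, *Gauss-Seidel methods of solving large systems of linear equations*, Thesis, University of Toronto, 1958.
5. P. Oswald, *On the convergence rate of SOR: a worst case estimate*, Computing 52 (1994), 245–255.
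6. P. Oswald and W. Zhou, *Random reordering in SOR-type methods*, arXiv:1510.04727.
7. V. Pták and N. J. Young, *Functions of operators and the spectral radius*, Linear Algebra Appl. 29 (1980), 357–392.
8. B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, American Mathematical Society, 2005.
9. R. A. Smith, *The condition numbers of the matrix eigenvalue problem*, Numer. Math. 10 (1967), 232–240.
10. J. Stoer and R. Bulirsch, *Introduction to Numerical Analysis*, Springer, 1980.
11. R. Sun and Y. Ye, *Worst-case complexity of cyclic coordinate descent: $O(n^2)$ gap with randomized version*, arXiv:1604.07130.
12. R. S. Varga, *A comparison of the successive overrelaxation method and semi-iterative methods using Chebyshev polynomials*, J. Soc. Indust. Appl. Math. 5 (1957), 39–46.
13. R. S. Varga, *Orderings of the successive overrelaxation scheme*, Pacific J. Math. 9 (1959), 925–939.
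14. R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, 1962.
15. D. Young, *Iterative methods for solving partial difference equations of elliptic type*, Trans. Amer. Math. Soc. 76 (1954), 92–111.
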